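# Hull Admission: The Price of Updating a Deployed Predictor Without Harming Its Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier serves users whose costs its operator does not know. A probability floor limits what an update can do to cross-entropy, but an update that respects the floor can still worsen some user's decision on every call. We determine the price of excluding this.

Predictions over $C$ classes are served on $T$ calls. Each label arrives after its call, and the sequence is arbitrary. Every user with a bounded number of actions, whose decisions under the incumbent model are not near ties, may lose at most $H$ relative to that model over the entire deployment. For every fixed $C\ge2$, and for budgets up to order $\sqrt T$, we prove that the minimax cross-entropy regret to the best available update is
$$\widetilde\Theta\Big(\min\big\{T^{C/(C+4)},\ T/H^2\big\}\Big).$$
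A lifetime budget as small as $T^{-100}$ is therefore compatible with vanishing average regret, for the operator and for all users at once. Standard guarantees for unknown decision makers allow damage of order $\sqrt T$.

The rule serves a randomized probability floor and relaxes it as the forecast moves inside the convex hulls of earlier forecasts. The lower bound holds even for an update that equals the true label law. A user with $N$ near ties incurs at most $\widetilde O(\sqrt N)$ further damage, and with three or more classes this term cannot be removed.

## 1 Introduction

The operator of a prediction service measures an update by its cross-entropy. The users of the service measure it by the decisions they take, each under a private table of costs. All of them receive the same probability vector, so an update that helps the operator can hurt a user whom the operator has never seen.

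Reference-Tail Trust (RTT; Khalili Sadaghiani and Nunez-Yanez, 2026) treats updating as a constrained admission problem. It maximizes cross-entropy gain over a frozen *incumbent* model, subject to a damage budget that holds for all labels. That budget is equivalent to a floor on each class probability. It covers one loss and is renewed on every call, and RTT makes no deterministic claim about decisions.

We study the same admission problem with one budget for the whole deployment, applied to all decision problems at once. The admission rule may use labels from earlier calls. Nothing is assumed about how labels or proposed updates are generated. The question is whether an update can then be used in full, and at what cost.

It can, and we identify the cost up to logarithmic factors. Lowering the budget $H$ from $\sqrt T$ first raises the regret as $T/H^2$. The increase stops at $H\approx T^{2/(C+4)}$. Beyond that point the regret stays at $T^{C/(C+4)}$, and further protection costs only logarithmic factors.

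The exponent is geometric. A forecast at distance $\delta$ outside the convex hull of earlier forecasts crosses the decision boundary of a user who has not yet gained anything. About $\delta^{-2}$ labels are needed before that user can safely be moved, and each call spent waiting costs about $\delta^2$ nats. The simplex holds about $\delta^{-C/2}$ successive forecasts of this kind. Our rule, *hull admission*, shows that this is the only obstruction.

Earlier work covers neighboring questions. Positive-congruent training reduces regressions during development (Yan et al., 2021). Approval and audit procedures test specified losses on sampled data (Feng et al., 2021; Balachandran, 2026), and *The Do-No-Harm Contract* (arXiv:2612.42330) relates harmless replacement to Blackwell dominance. For one known loss, constant regret to a baseline is compatible with $\widetilde O(\sqrt T)$ regret to other experts (Even-Dar et al., 2008; Koolen, 2013; Sani et al., 2014). Decision calibration and omniprediction serve many unknown users with one forecast (Zhao et al., 2021; Gopalan et al., 2022; Roth and Shi, 2024; Noarov et al., 2025; Okoroafor et al., 2025; Hu et al., 2026). With the incumbent as benchmark, their worst-case bounds on cumulative damage are of order $\sqrt T$ or larger, which corresponds to one end of our frontier. Liu et al. (2026) study omniprediction for mixable losses, a class that excludes nontrivial finite-action decisions.

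Our proofs borrow several tools:

- defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), with randomized rounding (Kakade and Foster, 2008);
- tests on the best-response regions of a grid (Roth and Shi, 2024);
- the disjoint-subsequence argument used for the eluder dimension (Russo and Van Roy, 2013);
- the spherical-cap estimates of convex approximation (Dudley, 1974).

The admission schedule and the resulting frontier are, to our knowledge, new.

## 2 Hull Admission: Model and Certified Execution

This section states the contract and builds the rule. Section 3 gives the guarantees, and Appendix A contains the proofs.

### 2.1 Deployment objective and the lifetime contract

Let $\Delta$ be the probability simplex on $C\ge2$ classes, and let $\Delta_M$ be its points with coordinates in $M^{-1}\mathbb Z$. Fix an integer $A\ge2$ and constants $\beta,\gamma\in(0,1)$. On each of $T\ge2$ calls:

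1. The incumbent prediction $r_t$ and $K\ge1$ proposals $q_{t,1},\dots,q_{t,K}$ are revealed. They lie in $\Delta_M$ and have all coordinates at least $\beta$. We write $q_{t,0}=r_t$.
2. The rule chooses a distribution on $\Delta$ and serves a draw $p_t$ from it.
3. The label $y_t$ is revealed.

The sequence of incumbent predictions, proposals and labels is arbitrary. Unless stated otherwise, $\mathbb E$ averages only over the rule's draws.

A *user* is a loss table $\ell(a,c)\in[0,1]$ with at most $A$ actions. Put $\ell(a,p)=\sum_cp_c\ell(a,c)$. On seeing $p$, the user takes the action $a_\ell(p)$ that minimizes $\ell(a,p)$, breaking ties by smallest index. The rule is not told which users exist. A user's cumulative damage and the operator's regret are
$$D_t(\ell)=\sum_{s\le t}\mathbb E\big[\ell(a_\ell(p_s),y_s)-\ell(a_\ell(r_s),y_s)\big],\qquad
\mathrm{Reg}=\max_{0\le k\le K}\sum_{t\le T}\mathbb E\log\frac{q_{t,k}(y_t)}{p_t(y_t)}.$$

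A point $r$ is a *near tie* for $\ell$ if some $b\ne a_\ell(r)$ has $\ell(b,r)<\ell(a_\ell(r),r)+\gamma$. Let $N_t(\ell)$ count the near ties among $r_1,\dots,r_t$. Near ties concern the incumbent only. Proposals and true label laws may lie on decision boundaries.

A rule is **$H$-safe** if, on every sequence,
$$D_t(\ell)\le H\quad\text{for every }t\le T\text{ and every user with }N_t(\ell)=0. \tag{1}$$
Let $R^\star(T,H)$ be the infimum of worst-case regret over $H$-safe rules. Constants may depend on $C,A,\beta,\gamma$. The notation $\widetilde O$ also hides powers of $\log(TMK/\min\{H,1\})$.

Averaging over the draw corresponds to sending a fraction of traffic to the update. It is necessary for small budgets, since the first changed decision can meet a label that costs the user $\gamma$.

**A floor does not imply the contract.** Take $r=(\frac13,\frac13,\frac13)$, the floor $p\ge r/2$, and true label law $(0.64,0.36,0)$. The cross-entropy optimum under this floor is RTT's projection $(\frac8{15},\frac3{10},\frac16)$. Consider a user who can pay $0.32$ to receive $1$ when class 2 occurs. This user acts under the incumbent and under the true law, but not under the projection. The expected damage is $0.04$ on every call.

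### 2.2 Floor offers and the hull ledger

The rule computes an internal forecast $\mu_t\in\Delta$ and serves a rounded version of
$$\bar p_t(\lambda)=(1-\lambda)\mu_t+\lambda r_t .$$
This mixture satisfies the floor $\bar p_t(\lambda)\ge\lambda r_t$. We call $\lambda$ the *incumbent share*.

**Parameters.** For a constant $c_0\ge2$ fixed in Appendix A, put
$$J=\Big\lceil c_0\log_2\frac{TMK}{\min\{H,1\}}\Big\rceil,\qquad I=\Big\lceil\frac{2\log_2T}{C+4}\Big\rceil .$$
Note that $2^I\le T\le2^J$. Partition $\Delta$ into a family $\mathcal Q$ of $O(J^{C-1})$ *cells*, each of $\ell_1$-diameter at most $\gamma/(32J)$. A call belongs to the cell containing $r_t$.

**Rounding.** Let $m$ be the least multiple of $M$ such that
$$\varepsilon:=C/m\le\beta\gamma/(32JT). \tag{2}$$
To round a probability vector, draw one $V$ uniformly from $[0,1)$ and replace each cumulative sum $x$ by $\lfloor mx+V\rfloor/m$. The result lies in $\Delta_m$ and is within $\varepsilon$ of the input in $\ell_1$. Its law is continuous in the input. Grid points, including $r_t$, are unchanged.

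**Offers.** For each scale $1\le i\le I$ and level $0\le j\le J$ there is an *offer* with share
$$\lambda_{i,j}=2^{-i}\big(1+j/(2J)\big)\in[1/T,\ 3/4].$$
A further *fallback* offer has share $1$. Let $\mathcal O$ be the set of all offers.

**Ledger.** With $\Lambda$ defined in (6) below, put
$$\delta_i=\frac{\gamma2^{-i}}{32J\sqrt C},\qquad n_i=\Big\lceil\frac{16\Lambda^24^i}{\gamma^2}\Big\rceil .$$
For each cell and scale $i$, keep $Jn_i$ ordered *buckets* of past forecasts, all initially empty. For the current cell, let $d_{i,l}(\mu)$ be the Euclidean distance from $\mu$ to the convex hull of bucket $l$ at scale $i$. This distance is infinite for an empty bucket.

With $\chi(z)=\min\{1,(2-z)_+\}$, give offer $(i,j)$ the weight
$$\alpha_{i,j}(\mu)=2^{j-J}\min_{l\le jn_i}\chi\big(d_{i,l}(\mu)/\delta_i\big), \tag{3}$$
where an empty minimum equals $1$. The fallback has weight $1$. Each additional level thus doubles the available traffic, keeps slightly more of the incumbent, and requires proximity to $n_i$ more hulls.

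Draw $U$ uniformly from $(0,1)$. Among offers of weight at least $U$, use the one with the smallest share, and round its mixture. Write $o_t,\lambda_t,p_t$ for the offer, share and served prediction. Their joint law $P_\mu$ lives on a fixed finite set and is continuous in the forecast $\mu$. For every offer $o$,
$$P_\mu(o_t=o)\le\alpha_o(\mu)\le P_\mu(\lambda_t\le\lambda_o). \tag{4}$$

### 2.3 Forecast selection and release

The forecast is selected against a finite family of *tests*. Each test starts with wealth $1$, which is multiplied by a factor $F(\mu_t,y_t)$ after call $t$.

A *region* is the intersection of $\Delta_m$ with at most $A-1$ open or closed half-spaces. Every set $\{p\in\Delta_m:a_\ell(p)=a\}$ is a region.

There is one *decision test* for each cell $Q$, index $0\le k\le K$, pair of regions $R,S$, offer $o$, class $c$, and rate $\eta\in\{\pm2^l:l\in\mathbb Z,\ |l|\le J\}$. Its factor is
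$$F(\mu,y)=\exp\Big(\eta f\,(\mathbf 1[y=c]-\mu_c)-\tfrac18\eta^2f^2\Big),\qquad
f=\mathbf 1[r_t\in Q,\ q_{t,k}\in R]\;P_\mu(o_t=o,\ p_t\in S). \tag{5}$$
There is also one *cross-entropy test* for each $k$, with factor
$$F(\mu,y)=\exp\Big(\tfrac12\,\mathbb E_{P_\mu}\log\frac{q_{t,k}(y)}{p_t(y)}-\frac9\beta\,\mathbb E_{P_\mu}\lambda_t^2\Big).$$

Let $Z$ be the number of tests, which does not depend on the $n_i$. Set
$$\Lambda=A^2C\,|\mathcal O|\,(2\log Z+1). \tag{6}$$
Half-spaces in the affine hull of $\Delta$ have VC dimension $C$, so Sauer's lemma gives at most $(|\Delta_m|+1)^{C(A-1)}$ regions. Hence $\log Z=O(J)$ and $\Lambda=O(J^3)$, with constants independent of $c_0$.

> **Algorithm 1: Hull admission for one call.**
> 1. Read the incumbent prediction and the proposals.
> 2. Choose $\mu_t$ so that no label can increase the total wealth of the tests. Lemma 1 shows that such a forecast exists.
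> 3. Serve $p_t$ according to $P_{\mu_t}$.
> 4. At each scale $i$ of the current cell, insert $\mu_t$ into the first bucket $l$ with $d_{i,l}(\mu_t)>\delta_i$, if there is one.
> 5. Read $y_t$ and update the wealths.

The state of the algorithm does not depend on its random draws.

## 3 Analytical Guarantees and Matching Lower Bounds

We establish what the rule guarantees, that no safe rule does substantially better, and that near ties need their own allowance. Throughout,
$$\Psi=\min\{T^{C/(C+4)},\ T/H^2\}.$$

### 3.1 Lifetime protection and retained gain

**Theorem 1 (Safe admission for all users).** *For every $0<H\le\sqrt T$ there is a rule with the following properties on every sequence.*

*(i) For every user and every $t\le T$, $\;D_t(\ell)\le H+\widetilde O\big(\sqrt{N_t(\ell)}\big)$. In particular, the rule is $H$-safe.*

*(ii) $\mathrm{Reg}=\widetilde O(\Psi)$.*

*(iii) For every user and every proposal $k$,*
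$$\sum_{t\le T}\mathbb E\big[\ell(a_\ell(p_t),y_t)-\ell(a_\ell(q_{t,k}),y_t)\big]\le\widetilde O\big(\sqrt{T\Psi}\big).$$

The rule is Algorithm 1 or, for large budgets, its simplification to a single offer. Since $\sqrt{T\Psi}\le T^{(C+2)/(C+4)}$, part (iii) says that each user asymptotically obtains the benefit of whichever proposal suits that user best.

The floor drives the protection. If a mixture with incumbent share $\lambda$ overturns a decision that had margin $\gamma$, then the forecast favors the new action by order $\gamma\lambda$. This surplus dominates label noise after about $(\gamma\lambda)^{-2}$ calls. The ledger ensures that, before traffic is doubled, every user who could be moved has already collected such a surplus on that many calls.

### 3.2 The damage–regret frontier

**Theorem 2 (Matching lower bound).** *For each $C\ge2$ there are $c>0$ and $T_0$ such that the following holds. If $\beta\le1/(2C)$, $\gamma\le1/(32C)$, $M\ge T\ge T_0$ and $0<H\le c\sqrt T$, then*
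$$c\,\Psi\ \le\ R^\star(T,H)\ \le\ \widetilde O(\Psi).$$
*The lower bound holds with two-action users, a constant incumbent, and independent labels whose law on each call is exactly the proposal.*

Without the contract, Bayesian averaging has regret at most $\log(K+1)$. The polynomial cost in Theorem 2 is therefore entirely the price of protection. For a constant budget it is $T^{1/3}$ with two classes, $T^{3/7}$ with three, and $T^{1/2}$ with four.

### 3.3 Why near ties need a separate allowance

**Theorem 3 (Near-tie obstruction).** *Let $C\ge3$, $\beta\le1/(2C)$ and $M\ge T$, with $T$ sufficiently large. Suppose a rule guarantees $D_T(\ell)\le\frac1{256}\sqrt{T/C}$ on every sequence for every two-action user, including those with near ties. Then its worst-case regret is at least $T/(1024C^2)$.*

Thus the term $\sqrt{N_t(\ell)}$ in Theorem 1(i) cannot be replaced by $o(\sqrt{N_t(\ell)})$ at constant $H$ without making regret linear.

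**Remark (Calls with many rows).** Theorem 1 also holds when each call contains $n$ rows of weight $1/n$ whose labels arrive together. Replace $n_i$ by $nn_i$. Run steps 1–4 on each row in turn, using the wealths from the start of the call. Then multiply each wealth by the geometric mean of its row factors. By the arithmetic–geometric mean inequality, total wealth does not increase. The proof is unchanged once every sum over calls is read as a weighted sum over rows.

## 4 Conclusion

One served prediction can give every user the long-run benefit of an update, while users with clear incumbent decisions bear almost no damage over the whole deployment. The cross-entropy price is $\min\{T^{C/(C+4)},T/H^2\}$ up to logarithms. It is set by how many times the convex hull of forecasts can grow.

The result concerns fixed numbers of classes and actions. The hidden factors grow rapidly with $C$, and we do not claim an efficient implementation of the forecast step. We have not determined the optimal rate in Theorem 1(iii), or the frontier for users with unboundedly many actions.

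## Appendix A. Proofs

### A.1 Replacing labels by forecasts

**Lemma 1 (The forecast exists).** *Step 2 of Algorithm 1 is always possible. Consequently, every test has wealth at most $Z$ at all times.*

*Proof.* We first show that every factor satisfies $\sum_y\mu_yF(\mu,y)\le1$. For a decision test, this is Hoeffding's lemma.

For a cross-entropy test, write $q=q_{t,k}$ and $r=r_t$. Let $p$ be any rounding of $\bar p=(1-\lambda)\mu+\lambda r$, where $\lambda$ is the share of an offer. By (2), $\varepsilon\le\lambda\beta/4$, so all coordinates of $p$ are positive. With $z_y=\sqrt{q_y}-\sqrt{p_y}$,
$$\sum_y\mu_y\sqrt{q_y/p_y}-1=\sum_y\Big(\frac{\mu_y-p_y}{\sqrt{p_y}}\,z_y-\frac{z_y^2}2\Big).$$

- If $p_y\ge\beta/2$, maximizing over $z_y$ bounds the summand by $(\mu_y-p_y)^2/\beta$.
- If $p_y<\beta/2$, then $\bar p_y<3\beta/4<r_y$, so $\mu_y\le\bar p_y$. It follows that $\bar p_y-\mu_y=\lambda(r_y-\mu_y)\ge\lambda\beta/4\ge\varepsilon$. Hence $\mu_y\le p_y$. Since $z_y>0$, the summand is nonpositive.

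We also have
$$\|\mu-p\|_2\le\|\mu-p\|_1\le2\lambda+\varepsilon\le3\lambda. \tag{7}$$
Therefore $\sum_y\mu_y\sqrt{q_y/p_y}\le1+9\lambda^2/\beta$. By Jensen's inequality,
$$\sum_y\mu_y\exp\Big(\tfrac12\mathbb E\log\frac{q_y}{p_t(y)}\Big)\le1+\frac9\beta\mathbb E\lambda_t^2\le\exp\Big(\frac9\beta\mathbb E\lambda_t^2\Big),$$
as required.

Now let $g_y(\mu)$ be the change in total wealth under forecast $\mu$ and label $y$. It is continuous in $\mu$, and $\sum_y\mu_yg_y(\mu)\le0$. By Brouwer's theorem, the map
$$\mu_y\mapsto\frac{\mu_y+g_y(\mu)_+}{1+\sum_cg_c(\mu)_+}$$
has a fixed point. If some $g_c$ were positive there, then $\mu$ would be proportional to $g_+$. This would give $\sum_y\mu_yg_y>0$, a contradiction. ∎

For a user $\ell$ and an index $k$, define
$$X_{s,k}(\nu)=\mathbb E\big[\ell(a_\ell(p_s),\nu)-\ell(a_\ell(q_{s,k}),\nu)\big],\qquad
f_{s,o}=\Pr\big(o_s=o,\ a_\ell(p_s)\ne a_\ell(q_{s,k})\big),$$
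where $\nu$ is a label or a probability vector.

**Lemma 2 (Deterministic deviation bounds).** *On every sequence,*
$$\mathrm{Reg}\le2\log Z+\frac{18}\beta\sum_{t\le T}\mathbb E\lambda_t^2. \tag{8}$$
*Moreover, for every user, index $k$, cell $Q$ and time $t$, with sums over the calls $s\le t$ in $Q$,*
$$\sum_sX_{s,k}(y_s)\le\sum_sX_{s,k}(\mu_s)+\Lambda2^{-J}+\Lambda\max_{o\in\mathcal O}\Big(\sum_sf_{s,o}^2\Big)^{1/2}. \tag{9}$$

*Proof.* Taking the logarithm of the wealth of each cross-entropy test gives (8).

Next fix all indices of a decision test except its rate, and let $f_s$ be its coefficient in (5). Put $v=\max\{2^{-J},(\sum_sf_s^2)^{1/2}\}$, which lies in $[2^{-J},2^J]$. Some available rate satisfies $\eta\le1/v<2\eta$. The tests with rates $\pm\eta$ give
$$\Big|\sum_sf_s(\mathbf 1[y_s=c]-\mu_{s,c})\Big|\le\frac{\log Z}\eta+\frac{\eta v^2}8\le(2\log Z+1)v. \tag{10}$$

Let $f_{s,o,a,b}$ be the coefficient obtained by taking $R$ and $S$ to be the user's regions for actions $a$ and $b$. For $a\ne b$ it is at most $f_{s,o}$. Furthermore,
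$$X_{s,k}(y_s)-X_{s,k}(\mu_s)=\sum_o\sum_{a\ne b}\sum_c\big(\ell(b,c)-\ell(a,c)\big)f_{s,o,a,b}\,(\mathbf 1[y_s=c]-\mu_{s,c}).$$
Sum over $s$ and apply (10) to each of the at most $|\mathcal O|A^2C$ terms. This proves (9). ∎

### A.2 Gain on clear cells

Call a cell $Q$ *clear* for $\ell$ if it contains a point that is not a near tie. Let $a$ be the user's action at that point. For $b\ne a$, put
$$h_b(p)=\ell(a,p)-\ell(b,p).$$
These linear functions are $1$-Lipschitz in $\ell_1$. By the diameter bound, $h_b\le-3\gamma/4$ throughout $Q$. In particular, $a$ is the incumbent action on every call in $Q$. Fix such a user and cell for this subsection.

**Lemma 3 (A floor creates surplus).** *Let call $s$ belong to $Q$, let $b\ne a$, and suppose that $h_b(\bar p_s(\lambda))\ge-\varepsilon$ for some $\lambda\in[0,1]$. Then for $0\le\lambda'\le\lambda$,*
$$h_b(\bar p_s(\lambda'))\ge h_b(\bar p_s(\lambda))+(\lambda-\lambda')\gamma/2 .$$

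*Proof.* We have
$$(1-\lambda)\big(h_b(\mu_s)-h_b(r_s)\big)=h_b(\bar p_s(\lambda))-h_b(r_s)\ge3\gamma/4-\varepsilon\ge\gamma/2.$$
Hence $h_b(\mu_s)-h_b(r_s)\ge\gamma/2$, and the claim follows by linearity. ∎

Suppose a served prediction with share $\lambda$ moves the user to $b\ne a$. Then $h_b(p_s)\ge0$, so $h_b(\bar p_s(\lambda))\ge-\varepsilon$. Lemma 3 with $\lambda'=0$ gives
$$h_b(\mu_s)\ge\gamma\lambda/2-\varepsilon\ge\gamma\lambda/4.$$
Take $k=0$ and define the user's gain under the forecasts,
$$G_t=-\sum_{s\le t,\ r_s\in Q}X_{s,0}(\mu_s).$$
Every outcome of every draw contributes nonnegatively to $G_t$. For each offer $o$,
$$\sum_{s\le t,\ r_s\in Q}f_{s,o}\le\frac{4G_t}{\gamma\lambda_o}. \tag{11}$$

**Lemma 4 (Earlier calls pay for a higher level).** *If call $t$ belongs to $Q$ and $f_{t,(i,j)}>0$ for some $j\ge1$, then*
$$G_{t-1}\ge\tfrac14\,\gamma\,2^{-i}\,n_i\,2^{j-J}.$$

*Proof.* Put $\lambda=\lambda_{i,j}$, $\lambda'=\lambda_{i,j-1}$ and $\theta=\gamma2^{-i}/(32J)$. Then $\varepsilon\le\theta$, $\sqrt C\delta_i=\theta$ and $(\lambda-\lambda')\gamma/2=8\theta$.

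Some rounding of $\bar p_t(\lambda)$ moves the user to an action $b\ne a$. By Lemma 3,
$$h_b(\bar p_t(\lambda'))\ge8\theta-\varepsilon .$$

By (4), $\alpha_{i,j}(\mu_t)>0$. So $\mu_t$ is within $2\delta_i$ of the hull of each bucket $l$ with $(j-1)n_i<l\le jn_i$. A linear function attains its maximum over a hull at a generating point. Each such bucket therefore contains an earlier forecast $\mu_s$ with
$$h_b(\mu_s)\ge h_b(\mu_t)-2\sqrt C\delta_i=h_b(\mu_t)-2\theta .$$
A call enters at most one bucket per scale, so these forecasts come from $n_i$ distinct calls in $Q$.

Fix one of these calls $s$. Since $r_s,r_t\in Q$, we have $\lambda'|h_b(r_s)-h_b(r_t)|\le2\theta$. Consequently,
$$h_b(\bar p_s(\lambda'))\ge h_b(\bar p_t(\lambda'))-4\theta\ge2\varepsilon .$$

When $\mu_s$ was inserted, it was within $\delta_i$ of the hull of every preceding bucket. Offer $(i,j-1)$ thus had its full weight $2^{j-1-J}$ on call $s$. By (4), the event $\lambda_s\le\lambda'$ has at least that probability. On this event, Lemma 3 and the rounding bound give
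$$h_b(p_s)\ge\varepsilon+(\lambda'-\lambda_s)\gamma/2>0 .$$
The user therefore takes an action $b'\ne a$ with $h_{b'}(p_s)\ge h_b(p_s)$. Hence $h_{b'}(\bar p_s(\lambda_s))\ge(\lambda'-\lambda_s)\gamma/2$. Applying Lemma 3 to $b'$ yields
$$h_{b'}(\mu_s)\ge\lambda'\gamma/2\ge\gamma2^{-i}/2.$$
Each of the $n_i$ calls thus contributes at least $2^{j-1-J}\gamma2^{-i}/2$ to $G_{t-1}$. ∎

### A.3 Capacity of a bucket

**Lemma 5 (Hull growth).** *Let $0<\delta\le1$. Suppose each point of a sequence in $\Delta$ is at Euclidean distance greater than $\delta$ from the convex hull of its predecessors. Then the sequence has $O(\delta^{-C/2})$ terms.*

*Proof.* Work in the affine hull of $\Delta$, which has dimension $C-1$. For each point $x$ of the sequence, separation gives a unit vector $u$ such that $\langle u,x'-x\rangle\le-\delta$ for all predecessors $x'$. The cap
$$\{x+v:\ \|v\|_2\le1,\ \langle u,v\rangle>1-\delta\}$$
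lies in the unit ball around $x$ and misses the unit ball around every predecessor. The caps are therefore disjoint, and all lie within distance $1$ of $\Delta$.

Up to its boundary, each cap contains a cone of height $\delta$ over a $(C-2)$-dimensional ball of radius $\sqrt\delta$. Its volume is thus $\Omega(\delta^{1+(C-2)/2})=\Omega(\delta^{C/2})$. ∎

### A.4 Proof of Theorem 1

We first analyze Algorithm 1.

**Damage on a clear cell.** Fix a user, a clear cell and a time $t$, and write $G=G_t$. We bound $\sum_sf_{s,o}^2$ in (9), with $k=0$, for each kind of offer.

- For the fallback, $f_{s,o}=0$.
- For $o=(i,0)$, (4) gives $f_{s,o}\le2^{-J}$. By (11), $\sum_sf_{s,o}^2\le4T2^{-J}G/\gamma$.
- For $o=(i,j)$ with $j\ge1$, (4) and Lemma 4 show that every nonzero $f_{s,o}$ satisfies $f_{s,o}\le2^{j-J}\le4\cdot2^iG/(\gamma n_i)$. By (11),
$$\sum_sf_{s,o}^2\le\frac{16\cdot4^iG^2}{\gamma^2n_i}\le\frac{G^2}{\Lambda^2}.$$

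By (9) and the inequality $2\sqrt{xG}-G\le x$, the damage on the cell is at most
$$-G+\Lambda2^{-J}+\max\Big\{G,\ 2\Lambda\sqrt{T2^{-J}G/\gamma}\Big\}\le\frac{2\Lambda^2T2^{-J}}\gamma .$$
The total over clear cells is at most $c_1J^{C+5}T2^{-J}$, where $c_1$ does not depend on $c_0$. Choose $c_0\ge2$ so that $c_1x^{C+5}\le2^{x/2}$ for all $x\ge c_0$. The total is then at most $T2^{-J/2}\le H$.

**Damage on other cells.** Every call in a cell that is not clear is a near tie. Suppose such a call changes the action from $a$ to $b$, and put $h=\ell(a,\cdot)-\ell(b,\cdot)$. Then $h(r_s)\le0$, $h(\bar p_s(\lambda_s))\ge-\varepsilon$ and $\lambda_s\le3/4$. Hence $h(\mu_s)\ge-4\varepsilon$.

If the cell contains $N\ge1$ calls, (9) bounds its damage by
$$4\varepsilon N+2\Lambda\sqrt N\le(4+2\Lambda)\sqrt N.$$
These cells contribute at most $|\mathcal Q|(4+2\Lambda)\sqrt{N_t(\ell)}$ in total. This proves (i).

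**Regret.** If call $t$ makes no insertion at scale $i$, then $\alpha_{i,J}(\mu_t)=1$, so $\lambda_t\le\frac32\cdot2^{-i}$ for every draw. If $i$ is the smallest scale at which it makes an insertion, then $\lambda_t\le3\cdot2^{-i}$. This follows from the previous bound at scale $i-1$, and is trivial for $i=1$.

By Lemma 5, there are $O(|\mathcal Q|Jn_i\delta_i^{-C/2})=\widetilde O(4^i2^{iC/2})$ insertions at scale $i$. Therefore
$$\sum_t\mathbb E\lambda_t^2\le9T4^{-I}+\sum_{i\le I}9\cdot4^{-i}\,\widetilde O(4^i2^{iC/2})=\widetilde O\big(T^{C/(C+4)}\big). \tag{12}$$

**Large budgets.** Put $B=2|\mathcal Q|\Lambda^2/\gamma=\widetilde O(1)$. If $H<2B$ or $T/H^2\ge T^{C/(C+4)}$, the right side of (12) is already $\widetilde O(\Psi)$.

Otherwise, discard the ledger and always use one offer, with share $\lambda^*=B/H\in[1/T,1/2]$. Lemmas 1–3 and (11) remain valid with the same $\Lambda$, since there are fewer tests. The bound for cells that are not clear also remains valid. On a clear cell,
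$$\sum_sf_{s,o}^2\le\sum_sf_{s,o}\le\frac{4G}{\gamma\lambda^*},$$
so (9) bounds the damage by $\Lambda+\Lambda^2/(\gamma\lambda^*)$. The total over clear cells is at most $B/\lambda^*=H$. Finally, $\sum_t\lambda_t^2=B^2T/H^2$.

In either case, (i) holds and $\sum_t\mathbb E\lambda_t^2=\widetilde O(\Psi)$. Inequality (8) proves (ii).

**Users' regret.** The action $a_\ell(p_t)$ is optimal at $p_t$, so (7) gives
$$X_{t,k}(\mu_t)\le\mathbb E\|p_t-\mu_t\|_1\le3\mathbb E\lambda_t.$$
Sum (9) over all cells and apply Cauchy–Schwarz:
$$\sum_tX_{t,k}(y_t)\le3\Big(T\sum_t\mathbb E\lambda_t^2\Big)^{1/2}+2|\mathcal Q|\Lambda\sqrt T=\widetilde O\big(\sqrt{T\Psi}\big).$$
The last step uses $\Psi\ge1$. This proves (iii). ∎

### A.5 Proofs of Theorems 2 and 3

In this subsection labels are independent and random, and expectations include them. All proposals on a call coincide. We use three elementary facts.

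**(a)** An affine function $h:\Delta\to[-1,1]$ defines a two-action user. Writing $e_c$ for the vertices of $\Delta$, give the first action, *stay*, the loss $h(e_c)_+$. Give the second, *act*, the loss $(-h(e_c))_+$. The user acts exactly when $h(p)>0$. If the user stays under the incumbent, then acting under label law $\nu$ causes expected damage $-h(\nu)$.

**(b)** If the label law on each call is the proposal $q_t$, Pinsker's inequality gives
$$\mathbb E\,\mathrm{Reg}\ge\sum_t\mathbb E\,\mathrm{KL}(q_t\|p_t)\ge\tfrac12\sum_t\mathbb E\|q_t-p_t\|_2^2 .$$

**(c)** Suppose two label processes differ only on $n$ calls, where their laws are $\nu$ and $\nu'$, and suppose $\min_c\nu_c\ge1/(2C)$. Then $\mathrm{KL}(\nu'\|\nu)\le2C\|\nu-\nu'\|_2^2$. By Pinsker's inequality, the two processes are within total variation $\sqrt{nC}\,\|\nu-\nu'\|_2$.

Put $\rho=1/(8C)$. Let the incumbent be a constant grid point $r$ within $1/M$ of the uniform vector in every coordinate. All directions below lie in the sum-zero subspace of $\mathbb R^C$.

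**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, set
$$\sigma=\frac{\min\{T^{-2/(C+4)},\,1/H\}}{1024C},\qquad n=\Big\lfloor\frac1{64C\sigma^2}\Big\rfloor\ge\frac1{128C\sigma^2}.$$

*The proposals.* Choose a maximal set of unit vectors with pairwise distances at least $\sqrt{8\sigma/\rho}$. It has $\Omega(\sigma^{-(C-2)/2})$ members, and their pairwise inner products are at most $1-4\sigma/\rho$.

Form all points $r+\varrho u$, where $u$ is in this set and $\varrho\in\{\rho,\rho+4\sigma,\dots\}\cap[\rho,2\rho]$. List them as $v_i=r+\varrho_iu_i$ in order of nondecreasing radius. There are $\Omega(\sigma^{-C/2})=\Omega(\Psi)$ of them, and
$$\langle u_i,v_{i'}-v_i\rangle\le-4\sigma\qquad(i'<i).$$
This follows from the radial spacing when the radii differ, and from the inner-product bound when they agree.

For large $T$, choose grid points $\nu_i$ with $\|\nu_i-v_i\|_2\le\sigma$. Both $\nu_i$ and $\nu_i'=\nu_i-2\sigma u_i$ have all coordinates at least $1/(2C)$.

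*The users.* Define user $i$ through (a) by
$$h_i(p)=\tfrac12\big(\langle u_i,p-\nu_i\rangle+\sigma\big).$$
Then $|h_i|\le1$ on $\Delta$, and
$$h_i(r)\le-\rho/4\le-\gamma,\qquad h_i(\nu_{i'})<0\ \ (i'<i),\qquad h_i(\nu_i')=-\sigma/2 .$$
In particular, this user stays under the incumbent and has no near ties.

*The process.* Run phases of $n$ calls until the points or the available full phases run out. In phase $i$, both the proposal and the label law are $\nu_i$. On any remaining calls, both are $r$.

We have $T/n\ge64CT\sigma^2=\Omega(\Psi)$, and this quantity is at least $1$ for small $c$ and large $T_0$. There are therefore $\Omega(\Psi)$ phases.

Fix an $H$-safe rule. Let $S_i\in[0,n]$ count the calls of phase $i$ on which user $i$ acts. Consider the alternative process that changes only the label law in phase $i$, from $\nu_i$ to $\nu_i'$.

Earlier phases give user $i$ nonnegative expected damage, because $h_i(\nu_{i'})<0$. Contract (1) at the end of phase $i$ therefore implies $(\sigma/2)\,\mathbb E'S_i\le H$ under the alternative. By the choice of $\sigma$, this gives $\mathbb E'S_i\le n/4$.

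By (c), the two processes are within total variation $2\sigma\sqrt{nC}\le1/4$. Hence $\mathbb ES_i\le n/2$.

Whenever user $i$ stays, $\|p_t-\nu_i\|_2\ge\sigma$. By (b), each phase contributes at least $n\sigma^2/4\ge1/(512C)$ to the expected regret. The expected regret is thus $\Omega(\Psi)$, and some label sequence attains at least this value. ∎

**Proof of Theorem 3.** Let the proposal be a constant grid point $q$ with $\varrho=\|q-r\|_2\in[\rho,2\rho]$. Put $v=(q-r)/\varrho$. Because $C\ge3$, there is a unit direction $u$ orthogonal to $v$. With $\sigma=1/(8\sqrt{CT})$, define two users by
$$h_\pm(p)=\tfrac12\Big(\pm\langle u,p-r\rangle+\frac\sigma\varrho\big(\langle v,p-r\rangle-\varrho/2\big)\Big).$$
For large $T$, these functions take values in $[-1,1]$ on $\Delta$. They satisfy
$$h_\pm(r)=h_\pm(q\mp\sigma u)=-\sigma/4 .$$

Let $S_\pm$ count the calls on which each user acts. Under label law $q\mp\sigma u$, the assumed damage bound gives
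$$\mathbb E'S_\pm\le\frac4\sigma\cdot\frac{\sqrt{T/C}}{256}=\frac T8.$$
By (c), this process is within total variation $1/8$ of the process with label law $q$. Under the latter, $\mathbb ES_\pm\le T/4$.

Both users therefore stay on at least $T/2$ calls in expectation. On such a call, $h_+(p_t)+h_-(p_t)\le0$. This means $\langle v,p_t-r\rangle\le\varrho/2$, so $\|p_t-q\|_2\ge\rho/2$. By (b), the expected regret is at least $T\rho^2/16=T/(1024C^2)$. ∎
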